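# How Many Alternatives Identify the Distribution of Random Coefficients on Polynomial Terms and Interactions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric identification of the random coefficients logit when utility is a polynomial in product characteristics. We assume that the coefficients have compact support, that the leading coefficient on one characteristic (such as price) is negative and common across goods, and that there are at least two inside goods. The share of the outside good on any open set of characteristics then determines the joint distribution of the goods' utilities. No special regressor or homogeneous coefficient is needed. It follows that the distribution of the coefficients is identified if and only if a rank condition holds. With all $K$ monomials of degree at most $q\ge2$ in $d$ characteristics, the number of inside goods required is $d+1$ for quadratics and otherwise $\lceil K/(d+1)\rceil$, plus one in four cases. The same threshold applies without logit errors when each good has a large support special regressor. For that model we characterize when the fixed grid estimator converges at a polynomial rate and when no estimator improves on $1/\log N$.

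Keywords: Random coefficients, mixed logit, identification, interactions, secant varieties, fixed grid estimation

## 1 Introduction

Empirical demand models often put random coefficients on squares and interactions of product characteristics. Such terms also underlie the usual argument for the flexibility of the mixed logit, as McFadden and Train (2000) approximate a general random utility model by a logit whose utility is a polynomial with random coefficients. This paper determines when choice data identify the distribution of those coefficients.

We consider the mixture model

$$P_j(x,F)=\int g_j(x,\beta)\,dF(\beta),\tag{1}$$

where $g_j(x,\beta)$ is the probability that a consumer of type $\beta$ picks good $j$. Fox, Kim and Yang (2016), hereafter FKY, prove that fixed grid estimators of $F$ are consistent when $F$ is identified. Their Section 6 records a gap in the available identification theorems. Those for the logit (Fox, Kim, Ryan and Bajari 2012) and for binary choice (Ichimura and Thompson 1998) exclude polynomial terms and interactions. Fox and Gandhi (2016) allow these terms but need special regressors and finitely many types.

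The difficulty is that a characteristic cannot move while its square stays fixed. The regressors lie on a lower dimensional surface, so derivatives of the choice probabilities no longer isolate individual moments of $\beta$. When every coefficient is random, there is also no regressor that shifts utility by a known amount and so permits a deconvolution of the logit errors.

Our main theorem performs this deconvolution without such a regressor. It assumes compactly supported coefficients, $n\ge2$ inside goods, and a leading price coefficient that is negative and common across goods, although random across consumers. Under these assumptions, the outside share on any open set determines the joint distribution of the $n$ utilities at every menu.

We deduce a necessary and sufficient condition for identification: at some menu, the levels and gradients of the $n$ utilities must determine $\beta$. For a full polynomial, the theorem of Alexander and Hirschowitz (1995) converts this condition into an exact number of goods. The number of random coefficients can exceed the number of explanatory variables. For instance, the joint distribution of the four coefficients of a cubic in price is identified from the prices of two goods. With too few goods, observationally equivalent distributions can disagree about demand after one more good enters.

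The same rank condition governs a model without logit errors but with large support special regressors. There we find a second threshold. With a polynomial of degree $q$ in one bounded characteristic, identification begins at $\lceil(q+1)/2\rceil$ goods. The minimax Wasserstein rate is then $1/\log N$ until there are $q+1$ goods, at which point it becomes polynomial.

Several ingredients come from earlier work. Special regressors identify distributions of utilities in Lewbel (2000) and Berry and Haile (2010), and homogeneous coefficients play a similar role in the dynamic logit of Bunting (2022). Allen and Rehbeck (2020) identify moments of random coefficients from freely varying regressors. When linear combinations of $\beta$ are observed directly, it is known that identification fails if a homogeneous polynomial vanishes on the observed directions. See Bélisle, Massé and Ransford (1997), Cuesta-Albertos, Fraiman and Ransford (2007), Masten (2018) and, for a necessary and sufficient condition for moments in linear panels, Botosaru and Powell (2026). We use that argument to pass from utilities to coefficients. Our contributions are the passage from logit shares to utilities, the resulting thresholds, and the classification of rates. Secant varieties also appear in work on finite mixtures (Allman, Matias and Rhodes 2009), where their order counts types. Here it counts goods.

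Section 2 presents the models and Section 3 the estimator. Section 4 gives the identification theorems. Section 5 treats panel data and models that fail the rank condition. Section 6 computes the thresholds, and Section 7 gives error bounds. The appendices contain the longer proofs.

## 2 Examples of Mixture Models

There is an outside good $0$ and there are $n$ inside goods. Good $j\ge1$ has characteristics $x_j\in\mathbb R^d$ and utility

$$u_j(x_j,\beta)=\varphi_j(x_j)'\beta,$$

where $\varphi_j:\mathbb R^d\to\mathbb R^K$ is a known vector of polynomials. The dependence of $\varphi_j$ on $j$ allows random product intercepts. We set $u_0=0$ and write $x=(x_1,\dots,x_n)$ and $u(x,\beta)=(u_1,\dots,u_n)$.

Throughout, $\mathcal B\subset\mathbb R^K$ is compact with nonempty interior, and $\mathcal F$ is the set of all distributions on $\mathcal B$. The type $\beta\sim F_0\in\mathcal F$ is independent of the explanatory variables. We call $F_0$ *identified* if no other $F\in\mathcal F$ gives the same choice probabilities almost surely. The model is identified if every $F_0$ is.

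**Example 1 (logit).** Each good has an independent type I extreme value error, so that

$$g_j(x,\beta)=\frac{\exp(u_j)}{1+\sum_{h=1}^n\exp(u_h)}.$$

Write $x_j=(p_j,z_j)$. We refer to the scalar $p_j$ as price.

**Assumption 1.**

1. *The support of $x$ contains a nonempty open subset of $\mathbb R^{nd}$.*
2. *There are an integer $q\ge1$, a point $z^0\in\mathbb R^{d-1}$ and a linear function $\alpha$, positive on $\mathcal B$, with the following property. For every $j$, $\varphi_j$ has degree at most $q$ in $p_j$, and the coefficient on $p_j^q$ in $u_j((p_j,z^0),\beta)$ is $-\alpha(\beta)$.*

If price enters linearly, part 2 says that the price slope at $z^0$ is negative for every consumer. Price may interact with the other characteristics. The support of $x$ may be arbitrarily small and need not contain $z^0$.

**Example 2 (no logit errors).** The consumer maximizes $u_j(x_j,\beta)-m_j$, where $m_0=0$ and $m=(m_1,\dots,m_n)$ is a vector of special regressors. The explanatory variables are $(m,x)$, and $g_j$ is the indicator that $j$ is chosen. The case $n=1$ is binary choice.

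**Assumption 2.** *The vector $(m,x)$ is supported on a product $\mathcal M\times\mathcal X$ of compact boxes and has a Lebesgue density that is bounded above and away from zero there. For all $x\in\mathcal X$ and $\beta\in\mathcal B$, $u(x,\beta)$ lies in the interior of $\mathcal M$.*

## 3 Estimator

We use the least squares estimator studied by FKY. There are $N$ i.i.d. observations, and $y_i$ is the vector of choice indicators for observation $i$. Given a grid $\beta^1,\dots,\beta^R$ in $\mathcal B$, let $g_i^r$ be the vector of choice probabilities of type $\beta^r$ at observation $i$. The estimator $\hat F_N$ puts mass $\hat\theta^r$ on $\beta^r$, where $\hat\theta$ is any measurable solution to

$$\min_\theta\ \frac1N\sum_{i=1}^N\Big\|y_i-\sum_{r=1}^R\theta^rg_i^r\Big\|^2\quad\text{subject to }\theta^r\ge0,\ \sum_r\theta^r=1.\tag{2}$$

The sign restriction in Assumption 1 is imposed through the choice of grid.

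## 4 Identification in Function Space

Choice probabilities depend on $F$ only through the distribution of $u(x,\beta)$. Our main theorem says that the logit loses none of this information.

**Theorem 1.** *In Example 1, suppose that Assumption 1.2 holds and $n\ge2$. For $F,F'\in\mathcal F$, the following are equivalent.*

*(a) $P_0(x,F)=P_0(x,F')$ for all $x$ in some nonempty open set.*

*(b) For every $x\in\mathbb R^{nd}$, $u(x,\beta)$ has the same distribution under $F$ and $F'$.*

The proof is in Appendix A. We continue the outside share analytically to high prices, where it is a series in the moments $\int e^{k'u}dF$, indexed by integer vectors $k$. After an inverse Laplace transform, moments whose indices lie on different rays are analytic in different regions, and this separates the rays. A doubling argument then separates the multiples on each ray. That argument needs many indices with coprime entries, which is why we require $n\ge2$.

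Let $M(x)$ be the $n(d+1)\times K$ matrix with rows $\varphi_j(x_j)'$ and $\partial\varphi_j(x_j)'/\partial x_{j,l}$, for $j\le n$ and $l\le d$.

**Condition 1.** The matrix $M(x)$ has rank $K$ for some $x\in\mathbb R^{nd}$.

The minors of $M$ are polynomials. Hence, under Condition 1, the rank is $K$ at almost every $x$.

**Theorem 2.** *Consider Example 1 under Assumption 1 with $n\ge2$, or Example 2 under Assumption 2 with $n\ge1$.*

*(i) If Condition 1 holds, every $F_0\in\mathcal F$ is identified.*

*(ii) If Condition 1 fails and $F_0$ dominates a positive multiple of Lebesgue measure on some ball, then $F_0$ is not identified. This part holds for all $n\ge1$ and needs neither Assumption 1 nor Assumption 2.*

The proof is in Appendix B.

**Corollary 1.** *In Example 1, suppose that Assumption 1 and Condition 1 hold and $n\ge2$. Let the grids be nested and become dense in $\mathcal B$, with $R\log R/N\to0$. Then $\hat F_N$ converges to $F_0$ in probability in the Lévy-Prokhorov metric.*

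Indeed, Theorem 1 of FKY gives this conclusion for such grids whenever $\mathcal B$ is compact, $g$ is continuous in $\beta$, and $F_0$ is identified.

*Remark 1.* Assumption 1.2 cannot simply be dropped. Suppose that $\varphi_j=\varphi$ includes a constant and that $\mathcal B$ contains an interval of constant utility functions $u\equiv\beta_0$. Distributions on that interval affect the data only through $E[(1+ne^{\beta_0})^{-1}]$. The model is then unidentified for every $n$.

## 5 Extensions

### 5.1 Panel Data

Suppose that each consumer makes $T$ logit choices, with the same $\beta$ and independent errors. Let Assumption 1.2 hold, and let the joint support of the characteristics in all periods contain a nonempty open set. If $nT\ge2$, then Theorems 1 and 2 hold with the $nT$ good-period pairs in place of the $n$ goods. The outside share is replaced by the probability of choosing good $0$ in every period. The proofs in the appendices cover this case, which includes binary logit panels.

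### 5.2 Models That Fail the Rank Condition

In Example 1, let Assumption 1 hold, and let $\varphi_j=\varphi$ have linearly independent components. If $n\ge2$, Theorem 1 identifies demand and the distribution of utilities at every menu with at most $n$ inside goods, whether or not Condition 1 holds. The expectations of products $\prod_j\varphi(x_j)'\beta$ then identify all moments of $\beta$ of order at most $n$, including its mean and covariance matrix. Demand at larger menus need not be identified.

**Theorem 3.** *In this setting, let $n\ge1$ and suppose that Condition 1 fails. If $F_0$ dominates a positive multiple of Lebesgue measure on some ball, then some $F\in\mathcal F$ has the same choice probabilities as $F_0$ at every menu with $n$ inside goods, and a different outside share at almost every menu with $n+1$ inside goods.*

The proof is in Appendix B.

## 6 Discussion of Examples

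Let $\varphi_j=\varphi$. Condition 1 then says that no nonzero utility function in the model vanishes, together with its gradient, at $n$ general points.

**Full polynomials.** Let $\varphi$ list all monomials of total degree at most $q\ge2$, including the constant, so that $K=\binom{d+q}{d}$. The Alexander-Hirschowitz theorem (see Brambilla and Ottaviani 2008) states that, at general complex points, $M(x)$ has rank $\min\{n(d+1),K\}$, except in the following cases, where the rank is smaller:

- $q=2$ and $2\le n\le d$;
- $(d,q,n)=(2,4,5),\ (3,4,9),\ (4,3,7),\ (4,4,14)$.

A minor that is nonzero at some complex point is nonzero at some real point. So Condition 1 holds exactly when $n\ge n^*(d,q)$, where

$$n^*(d,q)=\begin{cases}d+1&\text{if }q=2,\\ \lceil K/(d+1)\rceil+1&\text{if }(d,q)\in\{(2,4),(3,4),(4,3),(4,4)\},\\ \lceil K/(d+1)\rceil&\text{otherwise.}\end{cases}$$

Because $n^*(d,q)\ge2$, Theorem 2 covers every $n$.

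**Corollary 2.** *Let utility be a full polynomial of degree $q\ge2$. In Example 1 under Assumption 1, and in Example 2 under Assumption 2, the model is identified if and only if $n\ge n^*(d,q)$. The panel logit of Section 5.1 is identified if and only if $nT\ge n^*(d,q)$.*

The table reports $n^*(d,q)$, with $K$ in parentheses.

| | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|
| $d=1$ | 2 (3) | 2 (4) | 3 (5) | 3 (6) |
| $d=2$ | 3 (6) | 4 (10) | 6 (15) | 7 (21) |
| $d=3$ | 4 (10) | 5 (20) | 10 (35) | 14 (56) |
| $d=4$ | 5 (15) | 8 (35) | 15 (70) | 26 (126) |

**Linear price.** Suppose that price enters only linearly, with a negative random coefficient, and that the other $d-1\ge1$ characteristics enter through a full polynomial of degree $q'\ge2$. The derivative in price reveals the price coefficient. So Condition 1 holds if and only if $n\ge n^*(d-1,q')$.

**Pairwise interactions.** Let $d\ge2$, and include a constant, all linear terms and all pairwise interactions, but no squares. With $r=\max\{d+1-n,0\}$, Condition 1 holds if and only if

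$$r(r+1)/2\le d.$$

To see this, write utility as $\tilde x'A\tilde x$, where $\tilde x=(1,x')'$ and $A$ is symmetric with its last $d$ diagonal entries equal to zero. The level and gradient vanish at $x_j$ exactly when $A\tilde x_j=0$. At general points this means $A=WSW'$, where $S$ is symmetric and the $r$ columns of $W$ span the orthogonal complement of the $\tilde x_j$. A general $W$ arises in this way. The diagonal restrictions therefore make the quadratic form $S$ vanish at $d$ general points of $\mathbb R^r$. This forces $S=0$ exactly when $d\ge r(r+1)/2$.

## 7 Estimation Error Bounds

We measure error by the Wasserstein distance $W_1$. The Lévy-Prokhorov distance is at most $W_1^{1/2}$. Positive constants $C$ and $c$ may depend on the model and on the exponent $\tau$ below, but not on $N$ or $F_0$.

### 7.1 The Model Without Logit Errors

Define

$$\xi(t,x)=\sum_{j=1}^nt_j\varphi_j(x_j),\qquad\mathcal C=\{\xi(t,x):t\in\mathbb R^n,\ x\in\mathcal X\}.$$

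The cone $\mathcal C$ consists of the points at which the data directly reveal the characteristic function of $\beta$.

**Theorem 4.** *In Example 2, suppose that Assumption 2 holds. Let every point of $\mathcal B$ lie within $N^{-\tau}$ of the grid, for some fixed $\tau>0$.*

*(i) If Condition 1 holds, then $\sup_{F_0\in\mathcal F}E\,W_1(\hat F_N,F_0)\le C/\log N$.*

*(ii) If $\mathcal C$ is not dense in $\mathbb R^K$, then every estimator $\tilde F_N$ has $\sup_{F_0\in\mathcal F}E\,W_1(\tilde F_N,F_0)\ge c/\log N$ for large $N$.*

*(iii) If $\mathcal C$ is dense in $\mathbb R^K$, then $\sup_{F_0\in\mathcal F}E\,W_1(\hat F_N,F_0)\le CN^{-c}$.*

The proof is in Appendix C. Parts (i) and (ii) parallel the logarithmic instability of limited angle tomography (Natterer 1986).

*Remark 2.* Suppose that all goods share the same $\varphi$ and the same box of characteristics. If Condition 1 holds with $n$ goods, then $\mathcal C$ contains a ball $O$. With $2n$ goods the cone contains $O-O$, and so equals $\mathbb R^K$. This is the argument of Blekherman and Teitler (2015) for real ranks. Doubling the number of goods therefore gives a polynomial rate, however small the box.

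*Remark 3.* For a full polynomial in one characteristic on a common interval, $\mathcal C$ is dense if and only if $n\ge q+1$. Sufficiency follows from the Vandermonde determinant. If $n\le q$, the coefficient vector $b_x$ of $s\mapsto\prod_j(s-x_j)$ is bounded and orthogonal to $\xi(t,x)$. For $\bar s$ outside the interval, $b_x'\varphi(\bar s)$ is bounded away from zero. Hence $\varphi(\bar s)$ is not in the closure of $\mathcal C$.

### 7.2 The Logit

The logit can be identified with $K>nd$, but estimation is then necessarily slower than $1/\log N$.

**Theorem 5.** *In Example 1 with bounded $x$, every estimator has $\sup_{F_0\in\mathcal F}E\,W_1(\tilde F_N,F_0)\ge c(\log N)^{-nd/K}$ for large $N$.*

The proof is in Appendix C. We do not prove an upper bound on the rate in the logit.

## 8 Conclusion

With compactly supported coefficients, a common negative leading price coefficient and at least two inside goods, logit shares reveal the joint distribution of polynomial utilities. Identification of the coefficients then reduces to the rank of a known matrix, which for full polynomials depends only on the degree and on the numbers of characteristics and goods. This supplies the identification condition that fixed grid estimators need in these specifications. Unbounded coefficients, upper rates in the logit and the best exponent in Theorem 4(iii) remain open.

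## A Proof of Theorem 1

Let $\mathbb N=\{1,2,\dots\}$. For a nonnegative vector $k$, let $|k|=\sum_jk_j$. We use two classical facts. The first follows from the Weierstrass theorem: a compactly supported signed measure $\nu$ on $\mathbb R^n$ is zero if $\int e^{k'v}d\nu=0$ for all $k\in\mathbb N^n$. The second is the following lemma.

**Lemma 1.** *Let $\nu$ be a finite signed measure on $(-\infty,M]$, and let $\delta>0$. If $\int e^{\delta lv}d\nu(v)=O(e^{\delta lb})$ as $l\to\infty$ in $\mathbb N$, then $\nu$ vanishes on $(b,\infty)$.*

*Proof.* Let $\tilde\nu$ be the image of $\nu$ under $v\mapsto e^{\delta v}$. The Laurent series at infinity of $\int(\zeta-s)^{-1}d\tilde\nu(s)$ converges for $|\zeta|>e^{\delta b}$. This Cauchy transform therefore has no jump across $(e^{\delta b},\infty)$, and Stieltjes inversion gives the claim. □

### A.1 An Inversion Lemma

Let $S=\{w\in\mathbb C:|\arg w|\le3\pi/4\}\cup\{0\}$.

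**Lemma 2.** *Let $n\ge2$, let $\mu$ be a finite signed measure on $\mathcal B$, and let*

$$v_j(w_j,\beta)=-\alpha(\beta)w_j+r_j(w_j,\beta),\qquad j=1,\dots,n.$$

*Assume the following.*

1. *The function $\alpha$ is continuous, and $\alpha\ge a>0$.*
2. *Each $r_j$ is continuous on $S\times\mathcal B$, holomorphic in $w$ inside $S$, and real for $w\ge0$. Also $|r_j(w,\beta)|\le C_0(1+|w|)^\kappa$ for some $\kappa\in[0,1)$.*
3. *The real power series $G(f)=\sum_{k\ge0}c_kf^k$ converges near $0\in\mathbb C^n$, and $c_k\ne0$ for all $k\in\mathbb N^n$.*

*If $\int G(e^{v_1},\dots,e^{v_n})\,d\mu=0$ whenever all $w_j$ are real and large, then the image $\nu_w$ of $\mu$ under $\beta\mapsto(v_1,\dots,v_n)$ is zero for every $w\in(0,\infty)^n$.*

*Proof.* Let $E_k(w)=\int e^{k'v}d\mu$. It is enough to show that $E_k=0$ for all $k\in\mathbb N^n$.

**Step 1: inverse Laplace transforms.** Fix $\gamma\in(\kappa,1)$ and $\vartheta\in(\pi/2,3\pi/4)$ with $\gamma\vartheta<\pi/2$. For $l\in\mathbb N$, put

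$$Q_{j,l}(w,\beta)=\exp\{l\,r_j(w,\beta)-w^\gamma\},\qquad h_{j,l}(s,\beta)=\frac1{2\pi i}\int_{i\mathbb R}e^{sw}Q_{j,l}(w,\beta)\,dw.$$

On $|\arg w|\le\vartheta$ we have $|Q_{j,l}|\le C_le^{-c|w|^\gamma}$, uniformly in $\beta$. So $h_{j,l}$ is real, bounded and continuous. Closing the contour to the right shows that it vanishes for $s\le0$. By Cauchy's formula, its Laplace transform is $Q_{j,l}$ on $\operatorname{Re}w>0$.

For $s>0$, rotate the contour to the rays $\arg w=\pm\vartheta$. This shows that $h_{j,l}(\cdot,\beta)$ extends holomorphically from $(0,\infty)$ to the sector $|\arg s|<\vartheta-\pi/2$, with a bound that is uniform in $\beta$.

For $k\in\mathbb N^n$ and $s\in\mathbb R^n$, define

$$T_k(s)=\int\prod_{j=1}^nh_{j,k_j}\big(s_j-k_j\alpha(\beta),\beta\big)\,d\mu(\beta).$$

This function is bounded and continuous, and it vanishes unless $s_j>ak_j$ for all $j$. In particular, sums of the $T_k$ are locally finite. With $D(w)=\exp(-\sum_jw_j^\gamma)$, Fubini's theorem gives

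$$\int e^{-w's}T_k(s)\,ds=D(w)E_k(w)\qquad(\operatorname{Re}w_j>0).\tag{3}$$

**Step 2: the transformed identity.** We show that

$$\sum_{k\in\mathbb N^n}c_kT_k=0.\tag{4}$$

By hypothesis, $\sum_{k\ge0}c_kE_k(w)=0$ for large real $w$. Letting $w_1\to\infty$ shows that the terms with $k_1=0$ sum to zero, so we may remove them. Repeating this in each coordinate leaves $\sum_{k\in\mathbb N^n}c_kE_k(w)=0$.

For large $l$, we have $|e^{v_j}|\le e^{-al/2}$ on the polydisc $\max_j|w_j-l|\le1$. The series converges uniformly there and vanishes by the identity theorem. Thus, for fixed $L$, the sum of its terms with $|k|\le L$ is $O(e^{-Lal/2})$ on the polydisc.

Let $T^L=\sum_{|k|\le L}c_kT_k$. Since $|D|\le1$, equation (3) and Cauchy's estimates give, for every multi-index $\iota$,

$$\int_{s\ge0}s^\iota\,T^L(s)e^{-l|s|}\,ds=O(e^{-Lal/2}).$$

Apply Lemma 1 to the image of $s^\iota T^L(s)e^{-|s|}ds$ under $s\mapsto-|s|$. It shows that $T^Le^{-|s|}$ is orthogonal to every polynomial on the simplex $\{s\ge0:|s|<La/2\}$. So $T^L$ vanishes on that simplex, as does each $T_k$ with $|k|>L$. Letting $L\to\infty$ proves (4).

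**Step 3: separating the rays.** Suppose that $I\subset\mathbb N^n$ and $\sum_{k\in I}c_kT_k=0$. Fix $j\ge2$ and an irrational $\rho>0$, and set

$$A=\sum_{k\in I,\ k_1<\rho k_j}c_kT_k=-\sum_{k\in I,\ k_1>\rho k_j}c_kT_k.\tag{5}$$

We claim that $A=0$. Fix the coordinates other than $(s,t)=(s_1,s_j)$, take $M>a$, and work on the region $s<\rho M$, $t<M$. Only finitely many $k$ contribute there. Choose $0<\rho_-<\rho<\rho_+$ so that none of them has $k_1/k_j\in[\rho_-,\rho_+]$.

Consider a term in the first sum in (5), and fix $t$. Its integrand vanishes unless $k_j\alpha(\beta)<t$, and in that case $k_1\alpha(\beta)<\rho_-t$. By the uniform holomorphic extension in Step 1, the term is real analytic in $s>\rho_-t$. The second sum is treated in the same way, with the two coordinates exchanged. Hence

- $A(\cdot,t)$ is real analytic on $(\rho_-t,\rho M)$ for each $t<M$;
- $A(s,\cdot)$ is real analytic on $(s/\rho_+,M)$ for each $s<\rho M$.

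Suppose that $A$ vanishes on the part of the region where $t<b$, for some $0<b<M$. This holds for $b=a$. If $s<\min\{\rho_+b,\rho M\}$, the interval $(s/\rho_+,b)$ is nonempty, so the second property gives $A(s,t)=0$ for all $t<M$. Next, if $t<\min\{b\rho_+/\rho_-,M\}$, the interval $(\rho_-t,\min\{\rho_+b,\rho M\})$ is nonempty, so the first property gives $A(s,t)=0$ for all $s<\rho M$.

We may therefore replace $b$ by $\min\{b\rho_+/\rho_-,M\}$. Finitely many repetitions reach $M$. As $M$ is arbitrary, $A=0$.

Subtract this conclusion for two nearby irrational values of $\rho$ and use local finiteness. It follows that the terms of $I$ with any given ratio $k_1/k_j$ sum to zero. Starting from (4), apply this for $j=2,\dots,n$ in turn. Call $k\in\mathbb N^n$ *primitive* if its entries have greatest common divisor one. We obtain

$$\sum_{l\ge1}c_{lk}T_{lk}=0\qquad\text{for every primitive }k.\tag{6}$$

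**Step 4: doubling.** Let $\mathrm H(b)$ be the statement that, for all $k\in\mathbb N^n$, $T_k$ vanishes outside $\{s\ge bk\}$. We know that $\mathrm H(a)$ holds. We show that $\mathrm H(b)$ implies $\mathrm H(2b)$.

Assume $\mathrm H(b)$, and first let $k$ be primitive. By (6) and $c_k\ne0$, $T_k$ vanishes outside $\{s\ge2bk\}$. So (3) shows that $D(w)E_k(w)e^{2bk'w}$ is bounded on the set where all $\operatorname{Re}w_j\ge1$.

We need a bound that is uniform in $k$. Choose $C_1\ge1$ such that $C_1\cos(\gamma\pi/2)\,y^\gamma\ge2b+C_0(1+y)^\kappa$ for all $y\ge1$, and put

$$\Phi_k(w)=E_k(w)\exp\Big\{\sum_jk_j(2bw_j-C_1w_j^\gamma)\Big\}.$$

This function is holomorphic and bounded on the same set, because $C_1k_j\ge1$. When all $\operatorname{Re}w_j=1$, the definition of $E_k$ and the choice of $C_1$ give $|\Phi_k|\le\|\mu\|$, the total variation of $\mu$. The maximum principle for bounded functions on a half-plane, applied to one coordinate at a time, extends this bound to all $\operatorname{Re}w_j\ge1$. Thus, for real $w_j\ge1$ and primitive $k$,

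$$|E_k(w)|\le\|\mu\|\,e^{k'\eta},\qquad\text{where }\eta_j=-2bw_j+C_1w_j^\gamma.\tag{7}$$

We now extend (7) to all $k$. Fix such a $w$, an index $j$, and arbitrary $k_i\in\mathbb N$ for $i\ne j$. Let $\delta$ be one of these $k_i$, which is possible because $n\ge2$. Then $k$ is primitive whenever $k_j=1+\delta l$. By (7) and Lemma 1, the $j$th marginal of

$$\exp\Big\{v_j+\sum_{i\ne j}k_iv_i\Big\}\,d\nu_w(v)$$

vanishes on $(\eta_j,\infty)$. Consequently $\int_{v_j>\eta_j}e^{k'v}d\nu_w=0$ for all $k\in\mathbb N^n$, and $\nu_w$ vanishes on $\{v_j>\eta_j\}$. This holds for each $j$, so $\nu_w$ is carried by $\{v\le\eta\}$. Therefore (7) holds for every $k\in\mathbb N^n$.

Finally, fix $k$, $j$ and $w_i\ge1$ for $i\ne j$, and let

$$\psi(s_j)=\int e^{-\sum_{i\ne j}w_is_i}\,T_k(s)\prod_{i\ne j}ds_i.$$

By (3) and (7), $\int e^{-ls_j}\psi(s_j)\,ds_j=O(e^{-b'k_jl})$ for every $b'<2b$. Lemma 1 and continuity give $\psi(s_j)=0$ for $s_j<2bk_j$. The $w_i\ge1$ are arbitrary, so uniqueness of the Laplace transform gives $T_k(s)=0$ for $s_j<2bk_j$. This proves $\mathrm H(2b)$.

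By induction every $T_k$ is zero, and (3) gives $E_k=0$. □

### A.2 Completion of the Proof

Clearly (b) implies (a). Assume (a), and let $\mu=F-F'$. Each real $x$ has a complex neighborhood on which $|\operatorname{Im}u_j|<\pi/2$ for all $\beta\in\mathcal B$. The logit denominator has real part at least one there. So the outside shares are real analytic, and they agree on all of $\mathbb R^{nd}$.

Fix $\zeta_1,\dots,\zeta_n\in\mathbb R^{d-1}$, and move the characteristics along the curves

$$p_j=(1+w_j)^{1/q},\qquad z_j=z^0+\zeta_j/p_j.$$

By Assumption 1.2, $u_j=-\alpha(\beta)w_j+r_j$. Here $r_j$ is a Laurent polynomial in $p_j$, with exponents at most $q-1$ and coefficients linear in $\beta$. On $S$, the number $1+w_j$ avoids the negative axis and has modulus at least $2^{-1/2}$. So $r_j$ meets the requirements of Lemma 2 with $\kappa=1-1/q$.

Take $G(f)=(1+\sum_jf_j)^{-1}$, whose coefficients $c_k=(-1)^{|k|}|k|!/\prod_jk_j!$ are nonzero. Lemma 2 gives (b) at every $x$ with all $p_j>1$. The mixed moments of $u(x,\beta)$ under $\mu$ are polynomials in $x$, so they vanish at every $x$. Since $\mathcal B$ is compact, (b) follows.

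For panel data, take $G(f)=\prod_t(1+\sum_jf_{j,t})^{-1}$, whose coefficients are also nonzero. □

## B Proofs of Theorems 2 and 3

Write $\hat\mu(\xi)=\int e^{i\xi'\beta}d\mu(\beta)$. For $\mu=F-F'$, statement (b) of Theorem 1 is equivalent to

$$\hat\mu(\xi(t,x))=0\qquad\text{for all }t\in\mathbb R^n,\ x\in\mathbb R^{nd}.\tag{8}$$

In both examples, (8) implies observational equivalence. The converse holds in Example 1 by Theorem 1, because continuous functions that agree almost surely agree on the support. In Example 2, the outside share at $(m,x)$ is the CDF of $u(x,\beta)$ evaluated at $m$. Assumption 2 therefore gives (b) for almost every $x\in\mathcal X$, and the polynomial moments extend it to all $x$.

### B.1 Proof of Theorem 2

The Jacobian of $\xi(t,x)$ has rank at most that of $M(x)$, with equality when all $t_j\ne0$. Under Condition 1, the image of $\xi$ thus contains an open set. Since $\hat\mu$ is analytic, (8) gives $\mu=0$. This proves (i).

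If Condition 1 fails, the Jacobian has rank below $K$ everywhere. By the Jacobian criterion for algebraic dependence, some nonzero real polynomial $H$ satisfies $H(\xi(t,x))\equiv0$. As $\xi$ is linear in $t$, each homogeneous component of $H$ has the same property. So we may take $H$ homogeneous, necessarily of positive degree.

Let $\chi\ge0$ be a nonzero smooth function supported in the ball in (ii), and let $d\mu=H(\partial_\beta)\chi\,d\beta$. Then $\hat\mu$ is a nonzero constant times $H\hat\chi$. Thus $\mu$ is nonzero, has total mass zero, and satisfies (8). For small $\varepsilon>0$, $F_0+\varepsilon\mu$ belongs to $\mathcal F$ and is observationally equivalent to $F_0$. □

### B.2 Proof of Theorem 3

Let $\mathcal C_n$ be the image of $\xi$ with $n$ goods and unrestricted $x$. Suppose that every polynomial vanishing on $\mathcal C_n$ also vanishes on $\mathcal C_{n+1}$. If $H$ vanishes on $\mathcal C_n$, then so does $H(\cdot+t_1\varphi(x_1))$, for any $t_1$ and $x_1$. Iterating shows that $H$ vanishes on the span of the values of $\varphi$, which is $\mathbb R^K$. This contradicts the construction in B.1.

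So some homogeneous $H$ vanishes on $\mathcal C_n$ but not on $\mathcal C_{n+1}$. Use this $H$ in that construction. Since $\hat\chi\ne0$ near the origin and $\mathcal C_{n+1}$ is a cone, (8) holds with $n$ goods and fails with $n+1$. By Theorem 1, the two outside shares with $n+1$ goods are different analytic functions. They therefore differ almost everywhere. □

## C Proofs of the Error Bounds

### C.1 Choice Probabilities

We first show that, under the assumptions of Theorem 4,

$$E\,\|P(\cdot,\hat F_N)-P(\cdot,F_0)\|_{L_2}^2\le C\big(\sqrt{\log N/N}+N^{-\tau}\big).\tag{9}$$

For $b\in\mathcal B$ and $\delta>0$, all types within $\delta$ of $b$ make the same choice, unless two of the net utilities of type $b$ are within $C\delta$ of each other. Call this exceptional event $A(b,\delta)$. By Assumption 2, its probability is at most $C\delta$.

Let $\hat Q(F)$ be the criterion in (2), extended to all of $\mathcal F$, and let $Q(F)$ be its expectation. Then $\hat Q(F)$ is the integral against $F\otimes F$ of the sample mean of

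$$(y-g(\cdot,\beta))'(y-g(\cdot,\tilde\beta)).$$

Replace $\beta$ and $\tilde\beta$ by their nearest points in a $1/N$-net of size at most $CN^K$. This bounded function changes only on the corresponding exceptional events. Hoeffding's inequality and a union bound, over pairs of net points and over those events, give $E\sup_F|\hat Q-Q|\le C\sqrt{\log N/N}$.

We also have $Q(F)-Q(F_0)=\|P(\cdot,F)-P(\cdot,F_0)\|_{L_2}^2$. By Jensen's inequality, this is at most $CN^{-\tau}$ when $F$ moves each type under $F_0$ to its nearest grid point. Comparing $\hat F_N$ with that $F$ proves (9).

### C.2 Proof of Theorem 4(i) and (iii)

Let $\mu=F-F'$, let $\Delta_x(m)=\mu\{u(x,\beta)\le m\}$, and let $\varepsilon$ be the $L_2$ distance between the two outside shares. The map $x\mapsto\|\Delta_x\|_{L_1(\mathcal M)}$ is bounded and Lipschitz, uniformly in $\mu$, and its integral over $\mathcal X$ is at most $C\varepsilon$. Its maximum is therefore at most $C\eta$, where $\eta=\varepsilon^{1/(nd+1)}$.

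The image of $\mu$ under $u(x,\cdot)$ is the distributional derivative $\partial_1\cdots\partial_n\Delta_x$. Multiply $e^{it'm}$ by a fixed smooth cutoff that is supported inside $\mathcal M$ and equals one on the range of $u$. Integration by parts gives

$$|\hat\mu(\xi(t,x))|\le C(1+\|t\|)^n\eta\qquad(t\in\mathbb R^n,\ x\in\mathcal X).\tag{10}$$

We also use the smoothing inequality

$$W_1(F,F')\le C/\lambda+C\lambda^K\sup_{\|\xi\|\le1}|\hat\mu(\lambda\xi)|\qquad(\lambda\ge1).\tag{11}$$

To obtain it, normalize a 1-Lipschitz test function to vanish at a point of $\mathcal B$, and extend it to a $C$-Lipschitz function supported in a fixed ball. Then convolve it at scale $1/\lambda$ with a Schwartz kernel of integral one whose Fourier transform is supported in the unit ball.

*Part (i).* The rank of $M$ is $K$ at some interior point of $\mathcal X$. So a fixed cube in $\mathbb R^K$ is covered by values $\xi(t,x)$ with $x\in\mathcal X$ and $t$ bounded. By (10), $|\hat\mu(\lambda\xi)|\le C\lambda^n\eta$ on this cube. On any fixed complex polydisc, $|\hat\mu(\lambda\xi)|\le2e^{C\lambda}$.

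We use the two-constants theorem (Ransford 1995). If a holomorphic function is bounded by $B_1$ on a disc and by $B_0$ on a fixed segment in it, then it is bounded by $B_0^\omega B_1^{1-\omega}$ on a fixed compact subset, with $\omega\in(0,1)$ independent of the function. Applying it to one coordinate at a time gives, for some $\omega>0$,

$$\sup_{\|\xi\|\le1}|\hat\mu(\lambda\xi)|\le C\eta^\omega e^{C\lambda}.$$

Take $\lambda=c\log(1/\eta)$ in (11), with $c$ small. Then $W_1\le C/\log(1/\varepsilon)$ for small $\varepsilon$.

*Part (iii).* Let $\delta(L)$ be the largest distance from a point of the unit ball to the set $\{\xi(t,x):\|t\|\le L,\ x\in\mathcal X\}$. Density and compactness give $\delta(L)\to0$. By the Tarski-Seidenberg theorem, $\delta$ is semialgebraic. A semialgebraic function of one variable that tends to zero at infinity is bounded by a negative power (Bochnak, Coste and Roy 1998). Hence $\delta(L)\le CL^{-c}$ for $L\ge1$. Since $\hat\mu$ is Lipschitz, (10) yields

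$$\sup_{\|\xi\|\le1}|\hat\mu(\lambda\xi)|\le C(\lambda L)^n\eta+C\lambda L^{-c}.$$

Take $L=\eta^{-1/(2n)}$, and let $\lambda$ be a sufficiently small power of $1/\eta$. Then (11) gives $W_1\le C\varepsilon^{c}$, with a new $c>0$.

Now set $F=\hat F_N$ and $F'=F_0$. By (9) and Markov's inequality, $\varepsilon\le N^{-c}$ outside an event of probability at most $CN^{-c}$, for some $c>0$. Since $W_1$ is bounded, both parts follow. □

### C.3 Proof of Theorem 4(ii)

The set $\mathcal C$ is a symmetric cone. So there are a unit vector $\xi_0$ and $\rho>0$ such that $\pm\lambda\xi_0$ lie at distance at least $\rho\lambda$ from $\mathcal C$, for all $\lambda>0$.

Choose a cube $b+[-3r,3r]^K\subset\mathcal B$. Let $\chi$ be the indicator of $b+[-2r,2r]^K$, convolved with $l$ copies of the uniform density on $[-r/l,r/l]^K$. Then $0\le\chi\le1$, $\chi$ is symmetric about $b$, and $\chi=1$ on $b+[-r,r]^K$. Moreover,

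$$|\hat\chi(\xi)|\le C\left(\frac{l\sqrt K}{r\|\xi\|}\right)^l.$$

Put $\lambda=e\,l\sqrt K/(r\rho)$. Let $F_\pm$ have densities on the largest cube proportional to

$$1\pm\chi(\beta)\sin(\lambda\xi_0'(\beta-b)).$$

By symmetry, the two normalizing constants agree. Testing against $\lambda^{-1}\sin(\lambda\xi_0'(\beta-b))$ gives $W_1(F_+,F_-)\ge c/l$ for large $l$. The difference $\mu=F_+-F_-$ satisfies $|\hat\mu|\le Ce^{-l}$ on $\mathcal C$.

For each $x\in\mathcal X$, the image of $\mu$ under $u(x,\cdot)$ thus has Fourier transform bounded by $Ce^{-l}$. Convolve this image with a smooth probability density, scaled to be supported in a ball of radius $\sigma\le1$. The result has total variation at most $C\sigma^{-n}e^{-l}$. Because the choice regions are polyhedra, the convolution changes each difference of choice probabilities by at most $C\sigma$ in $L_1(\mathcal M)$.

Taking $\sigma=e^{-l/(n+1)}$ shows that the two distributions of the sample are within $CNe^{-l/(n+1)}$ in total variation. This is below $1/2$ when $l$ is a large multiple of $\log N$. Le Cam's two-point inequality gives the result. □

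### C.4 Proof of Theorem 5

The functions $g_j(\cdot,\beta)$ are holomorphic and bounded on a complex neighborhood of a box containing the support of $x$, uniformly in $\beta$. They are therefore within $Ce^{-cl}$ of polynomials of degree at most $l$ in each coordinate. The vectors of such polynomials form a space of dimension $L=(n+1)(l+1)^{nd}$.

Choose $L+2$ points in $\mathcal B$ at mutual distances of at least $cl^{-nd/K}$. Some nonzero signed weights on these points sum to zero and annihilate their polynomial approximations. Normalize the positive and negative parts of the weights to obtain distributions $F_\pm$.

These distributions have disjoint supports, so $W_1(F_+,F_-)\ge cl^{-nd/K}$. Their choice probabilities differ by at most $Ce^{-cl}$. Take $l$ to be a large multiple of $\log N$ and apply Le Cam's inequality. □
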